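\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Mm}{\mathcal M}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Rr}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\val}{\mathrm{val}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}

\title{Optimal Reward Translations for\\ Omega-Regular Reward Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\omega$-regular reward machine gives a reinforcement learning agent both a B\"uchi objective and a discounted reward.
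Hahn et al.\ translated the pair into a single total reward, and proved the translation correct once the weight of the B\"uchi objective exceeds a threshold that depends on the unknown environment.
This paper removes the hypothesis on the weight and determines the cost of doing so.
For discount factor $\lambda$ and $H=1/(1-\lambda)$, we translate an $n$-state machine into one with $O\big(nH\ln(1+1/(\varepsilon^2H))\big)$ states that is accurate to $\varepsilon H$ for every weight.
This size is $O(n/\varepsilon^2)$ whatever the discount factor.
The translation recovers the lexicographic theorem as a special case, and it also supports reward maximisation under any feasible bound on the satisfaction probability.
We prove that its size is optimal up to a constant factor, jointly in $n$, $H$ and $\varepsilon$, among all probabilistic reward machines.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) optimises a scalar signal, whereas a designer often has two things in mind: a logical requirement on infinite behaviour, and a reward that measures performance.
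The $\omega$-regular reward machines ($\omega$-RMs) of Hahn, Perez, Schewe, Somenzi, Trivedi and Wojtczak~\cite{HPS23} express both.
They become usable by a model-free learner through a \emph{reward translation}, which compiles the two objectives into one signal without consulting the transition probabilities.

The translation of~\cite{HPS23} gives the B\"uchi objective a weight $f$.
The main theorem of that paper applies when $f$ is so large, relative to the Markov decision process (MDP) at hand, that no reward can compensate for any loss of satisfaction probability.
This paper asks what a translation must look like to be correct without that assumption.

\subsection{Trading Reward against Satisfaction}

There are two reasons to drop the assumption.
\begin{itemize}
\item \textbf{Unknown environments.} The designer chooses $f$ without knowing the MDP, and every choice is too small for some MDPs.
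\item \textbf{Acceptable risk.} A requirement often has to hold with some prescribed probability, which may be below the largest possible one. Large weights only give the end point of this trade-off.
\end{itemize}
Lowering $f$ in the existing translation does not solve the problem.
That translation uses two copies of the state space.
The first pays the ordinary rewards and is left with probability $1-\lambda$ in each step; the second pays for acceptance.
The agent sees which copy it is in, and it can exploit this information.

\begin{example}[Two Corridors]\label{ex:corridors}
Let $\lambda^m=1/2$ and $H=1/(1-\lambda)$.
A robot chooses between two corridors.
The left one takes $m$ unrewarded steps and ends in a choice: earn $1$ per step forever and violate the specification, or earn nothing and satisfy it.
The right one pays $0.3$ per step forever and satisfies the specification with probability $0.6$.
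If probability $0.6$ is required, going right earns $0.3H$, while going left earns at most $0.2H$.

The two-copy translation values the right corridor at $0.3H+0.6f$ and the left one at $\frac12\max\{H,f\}+\frac12f$.
It therefore sends the robot left for \emph{every} $f\ge0$.
\end{example}

\subsection{Contributions}

Throughout the paper, let
\[
H=\frac1{1-\lambda}\qquad\text{and}\qquad
\kappa(\varepsilon)=H\ln\Big(1+\frac1{\varepsilon^2H}\Big)\le\frac1{\varepsilon^2}.
\]
We give a translation with at most $\lceil\kappa(\varepsilon)\rceil+1$ copies that preserves values and near-optimal strategies for all weights and all MDPs (Theorem~\ref{thm:main}).
Its error is $\varepsilon H$ plus an explicit term that vanishes as the acceptance parameter $\zeta$ of~\cite{HPS23} tends to $1$.
The same theorem contains the main theorem of~\cite{HPS23} and identifies the exact weight from which its conclusion holds.
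Reward maximisation under any feasible probability threshold follows (Corollary~\ref{cor:threshold}).

We then prove a matching lower bound: translating an $n$-state $\omega$-RM can require $\Omega(n\kappa(\varepsilon))$ states (Theorem~\ref{thm:lower}).
This holds for each fixed weight $f\ge H$, however large.
It allows arbitrary real rewards and parameters tuned to the MDP, and it applies even if only the first action has to be near-optimal.

\subsection{Related Work}

The closest work is~\cite{HPS23}; our last copy is the limit-reachability gadget that it takes from~\cite{HPS19}.
The specification also has strict priority over rewards or costs in~\cite{HPS24,VLCY22}.
Le et al.~\cite{LWWRO24} translate a single $\omega$-regular objective to average reward.
Wagner et al.~\cite{WWO25} treat probability thresholds when both objectives are recurrence objectives.

Weighted sums of objectives with different time preferences are classical~\cite{KFS92,FS94}; see also~\cite{CFW13}.
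Their optimal strategies depend on time, and the usual solution counts steps.
Pitis~\cite{Pit23} makes such sums Markovian by storing the current weights in the state.
In our setting, truncating such a counter gives about $H\ln(1/\varepsilon)$ copies.
We store a randomly rounded weight instead, in the spirit of Carr's replacement of a deadline by a sequence of random stages~\cite{Car98}.

The lower bound rests on the inaccuracy of small Markov chains as clocks.
Aldous and Shepp~\cite{AS87} bound the variance of an absorption time in terms of the number of states; see~\cite{WSPSR22,OMBBV26} for related bounds on clocks.
We need a bound on the absolute error that survives conditioning on the final state, because a translation may attach huge rewards to rare events.
We derive it from loop erasure~\cite{Law80} and Brown's observation that geometric sums are ``new worse than used''~\cite{Bro90}.
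We are not aware of earlier matching bounds on the size of translations for B\"uchi-discounted objectives.

\section{Preliminaries}

We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.
Maxima of vectors are taken componentwise.

\subsection{Markov Decision Processes and Omega-Regular Reward Machines}

An MDP $\Mm$ has finitely many states and actions, an initial state, a probabilistic transition function, and a labelling of its states with letters from a finite alphabet.
A strategy maps finite runs to distributions over the available actions.
It is \emph{positional} if it picks one action per state.

An $\omega$-RM $\Rr$ is a B\"uchi automaton over the same alphabet, with accepting transitions and with a reward on every transition.
In the product $\Pp=\Mm\times\Rr$, the machine reads the label of the current MDP state in each step, and the agent resolves any nondeterminism.
We write $\Pp=(Q,q_0,A,T,\rho,F)$, where $T$ is the transition function, $\rho$ gives the rewards of transitions, and $F$ is the set of accepting transitions.
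After an affine rescaling, we assume that $\rho$ takes values in $[0,1]$.

\subsection{Discounted, B\"uchi and Weighted Objectives}

Fix $\lambda\in(0,1)$ and let $\rho_t$ be the reward in step $t$.
For a strategy $\sigma$ started in $q$, let $D_\sigma(q)=\E\sum_{t\ge0}\lambda^t\rho_t\in[0,H]$, and let $B_\sigma(q)$ be the probability of taking infinitely many accepting transitions.
For $f\ge0$, define
\begin{align*}
B(q)&=\sup_\sigma B_\sigma(q),\\
V(q)&=\sup\{D_\sigma(q)\mid B_\sigma(q)=B(q)\},\\
W_f(q)&=\sup_\sigma\big(D_\sigma(q)+fB_\sigma(q)\big).
\end{align*}
Here $V$ is the B\"uchi-discounted value of~\cite{HPS23}, and $W_f$ is the \emph{weighted value}.

Let $r(q,a)$ be the expected immediate reward, let $T\varphi(q,a)=\sum_{q'}T(q,a)(q')\varphi(q')$, and put
\[
\gap(q,a)=B(q)-TB(q,a)\ge0,\qquad
\adv(q,a)=r(q,a)+\lambda TV(q,a)-V(q).
\]
We use three known facts.
The value $B$ is attained by a positional strategy~\cite{BK08}.
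The function $V$ is the optimal discounted value of the sub-MDP of pairs with zero gap~\cite[Section~3.1]{HPS23}, so $\adv\le0$ on those pairs.
A finite MDP with nonnegative rewards and finite total values has an optimal positional strategy~\cite[Section~7.2]{Put94}.

Two constants of $\Pp$ appear in the analysis.
The first is
\[
f^*=\max\Big(\{0\}\cup\Big\{\frac{\adv(q,a)}{\gap(q,a)}\ \Big|\ \gap(q,a)>0\Big\}\Big).
\]
For the second, let $Y$ count the accepting transitions of a run.
Let $C$ be the maximum of $\E[Y;\,Y<\infty]$ over positional strategies and initial states.
Under a positional strategy, almost every run with $Y<\infty$ takes accepting transitions only from transient states.
Hence $C\le|Q|\,p_{\min}^{-|Q|}$, where $p_{\min}$ is the least positive transition probability.

\section{Reward Translation for All Weights}

We replace the factor $\lambda^t$ by a random variable that has mean $\lambda^t$, takes few values, and fluctuates so little that observing it is of little use.

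\subsection{Discount Clocks}

\begin{definition}[Discount Clock]
A \emph{clock} is a sequence $w$ of numbers $1=w_0>w_1>\dots>w_K=0$ with $w_{k+1}\le\lambda w_k$.
It starts at level $0$.
In each step it moves from a level $k<K$ to level $k+1$ with probability
\[
\pi_k=\frac{(1-\lambda)w_k}{w_k-w_{k+1}}\in(0,1],
\]
and otherwise stays where it is. Level $K$ is absorbing.
\end{definition}

Let $M_t=w_k$ when the level at time $t$ is $k$.
The choice of $\pi_k$ gives $\E[M_{t+1}\mid M_t]=\lambda M_t$, so $\E M_t=\lambda^t$.
The \emph{error} of the clock is
\[
\err(w)=\sum_{t\ge0}\E(M_t-\lambda^t)^+=\frac12\sum_{t\ge1}\E|M_t-\lambda^t|.
\]
For $\varepsilon\in(0,1)$, the \emph{$\varepsilon$-clock} is given by $w_{k+1}=(\lambda w_k-\varepsilon^2)^+$.

\begin{lemma}\label{lem:clock}
The $\varepsilon$-clock has $K\le\lceil\kappa(\varepsilon)\rceil$ and $\err(w)\le\varepsilon H$.
\end{lemma}

\begin{proof}
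By induction, $w_k=\big(\lambda^k(1+\varepsilon^2H)-\varepsilon^2H\big)^+$.
Since $\lambda^k\le e^{-k/H}$, this is zero once $k\ge\kappa(\varepsilon)$.

Given $M_t=w_k$ with $k<K$, the variance of $M_{t+1}$ is
\[
(w_k-\lambda w_k)(\lambda w_k-w_{k+1})\le(1-\lambda)w_k\varepsilon^2 .
\]
Thus $\mathrm{Var}\,M_{t+1}\le\lambda^2\,\mathrm{Var}\,M_t+(1-\lambda)\lambda^t\varepsilon^2$, and induction gives $\mathrm{Var}\,M_t\le\varepsilon^2\lambda^{t-1}$.
Therefore
\[
\err(w)\le\frac\varepsilon2\sum_{t\ge1}\lambda^{(t-1)/2}
=\frac{1+\sqrt\lambda}{2}\,\varepsilon H\le\varepsilon H.\qedhere
\]
\end{proof}

For $\lambda=0.9999$ and $\varepsilon=0.1$ this gives $K\le100$.
A step counter that runs until $\lambda^t\le\varepsilon$ has about $23{,}000$ levels.

\subsection{The Translation and Its Correctness}

\begin{definition}[Clocked Reward Translation]
Given $\Pp$, a clock $w$, a weight $f\ge0$ and $\zeta\in(0,1)$, the MDP $\Pp^w$ has states $(Q\times\{0,\dots,K\})\cup\{\bot\}$.
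When action $a$ is played in $(q,k)$, a successor $q'$ is drawn from $T(q,a)$, and then:
\begin{itemize}
\item if $k<K$, the reward is $w_k\rho(q,a,q')$, and the next state is $(q',k+1)$ with probability $\pi_k$ and $(q',k)$ otherwise;
\item if $k=K$ and $(q,a,q')\in F$, the run moves to $\bot$ with reward $f$ with probability $1-\zeta$, and to $(q',K)$ with reward $0$ otherwise;
\item if $k=K$ and $(q,a,q')\notin F$, the run moves to $(q',K)$ with reward $0$.
\end{itemize}
The trap $\bot$ is absorbing and pays nothing.
We write $\val$ for the optimal expected total reward in $\Pp^w$.
\end{definition}

The construction only needs samples from $T$.
The clock $(1,0)$ has $\pi_0=1-\lambda$ and yields the two-copy translation of~\cite[Figure~2]{HPS23}.
A strategy $\sigma$ for $\Pp^w$ \emph{induces} a randomised strategy $\hat\sigma$ for $\Pp$, which simulates the clock, follows $\sigma$, and never simulates a move to the trap.

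\begin{theorem}[All Weights]\label{thm:main}
Let $\Pp$ be a product MDP, $w$ a clock, $f\ge0$, $\zeta\in(0,1)$, and $\delta=f(1-\zeta)C$.
\begin{enumerate}
\item For all $q\in Q$,
\[
W_f(q)\le\val(q,0)\le W_f(q)+\err(w)+\delta,
\]
and every optimal positional strategy $\sigma$ for $\Pp^w$ satisfies
\[
D_{\hat\sigma}(q)+fB_{\hat\sigma}(q)\ge W_f(q)-\err(w)-\delta .
\]
For the $\varepsilon$-clock, which depends on neither $\Pp$ nor $f$, both errors are at most $\varepsilon H+\delta$.
\item If $f\ge f^*$, then $W_f=V+fB$ and $\val(q,0)\le W_f(q)+\delta$ for all $q$.
\item If $f<f^*$, then $W_f(q)>V(q)+fB(q)$ for some $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the last copy, following~\cite{HPS19}.
From there, a strategy reaches $\bot$ with probability $\E[1-\zeta^Y]$.
For finite $Y$ we have $1-\zeta^Y\le(1-\zeta)Y$.
So for a positional strategy, this probability exceeds the B\"uchi probability by at most $(1-\zeta)C$.
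In particular,
\begin{equation}\label{eq:last}
\val(q,K)\le fB(q)+\delta .
\end{equation}

(1) Play a strategy $\sigma$ for $\Pp$ in $\Pp^w$, ignoring the clock.
Then $M_t$ and $\rho_t$ are independent, so the first $K$ copies pay $\E\sum_tM_t\rho_t=D_\sigma(q)$.
The last copy is reached almost surely, so almost every accepting run ends in $\bot$.
Hence $\val(q,0)\ge W_f(q)$.

Conversely, let $\sigma$ be a strategy for $\Pp^w$ that is positional in the last copy, and couple its run with that of $\hat\sigma$.
On every run, $M_t\rho_t\le\lambda^t\rho_t+(M_t-\lambda^t)^+$.
The first $K$ copies therefore pay at most $D_{\hat\sigma}(q)+\err(w)$ in expectation.
Acceptance does not depend on finite prefixes.
Conditioning on the state in which the last copy is entered thus shows that $\bot$ is reached with probability at most $B_{\hat\sigma}(q)+(1-\zeta)C$.
So the total reward of $\sigma$ from $(q,0)$ is at most
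\begin{equation}\label{eq:transfer}
D_{\hat\sigma}(q)+fB_{\hat\sigma}(q)+\err(w)+\delta .
\end{equation}
Taking $\sigma$ optimal and positional proves the two remaining inequalities.
The claim about the $\varepsilon$-clock is Lemma~\ref{lem:clock}.

(2) If $f\ge f^*$, then $w_k\adv(q,a)\le f\gap(q,a)$ for all $q$, $a$ and $k$.
Let $\varphi(q,k)=w_kV(q)+fB(q)$.
When $a$ is played in $(q,k)$ with $k<K$, the expected reward plus the expected next value of $\varphi$ is
\begin{align*}
w_kr(q,a)+\lambda w_kTV(q,a)+fTB(q,a)
&=\varphi(q,k)+w_k\adv(q,a)-f\gap(q,a)\\
&\le\varphi(q,k).
\end{align*}
Until the last copy is entered, the accumulated reward plus $\varphi$ is thus a nonnegative supermartingale.
Optional stopping and~\eqref{eq:last} give $\val(q,0)\le V(q)+fB(q)+\delta$.
Also $V(q)+fB(q)\le W_f(q)\le\val(q,0)$, and letting $\zeta\to1$ yields $W_f=V+fB$.

(3) Choose $(q,a)$ with $\adv(q,a)>f\gap(q,a)$.
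Play $a$, and continue with B\"uchi-optimal strategies whose discounted values approach $V$.
This shows $W_f(q)\ge V(q)+fB(q)+\adv(q,a)-f\gap(q,a)$.
\end{proof}

For the clock $(1,0)$ and $f\ge f^*$, parts (1) and (2) place $\val(q,0)$ between $V(q)+fB(q)$ and $V(q)+fB(q)+\delta$.
As $\delta\to0$ for $\zeta\to1$, this is the main theorem of~\cite{HPS23}.
Parts (1) and (3) show that no weight below $f^*$ achieves this with arbitrarily small error in all states.

\paragraph{Learning.}
There are finitely many positional strategies for $\Pp^w$, and their $\gamma$-discounted values converge to their total values as $\gamma\to1$.
For $\gamma$ close enough to $1$, every $\gamma$-optimal positional strategy is therefore optimal for total reward.
Q-learning finds one in the limit under the usual conditions on exploration and step sizes~\cite{WD92}.
As in~\cite{HPS23}, how close $\zeta$ and $\gamma$ must be to $1$ depends on the MDP.

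\subsection{Probability Thresholds}

In this subsection, all values are taken at $q_0$.
For $p\le B$, let $\opt(p)=\sup\{D_\sigma\mid B_\sigma\ge p\}$.
For $j\ge0$, let $f_j=j\varepsilon H$ and choose $\zeta_j$ with $f_j(1-\zeta_j)C\le\varepsilon H$.
Let $\sigma_j$ be induced by an optimal positional strategy of the translation with the $\varepsilon$-clock and parameters $f_j,\zeta_j$.

\begin{corollary}\label{cor:threshold}
For every $p\le B$, either $\sigma_0$ or an initial random choice between two consecutive strategies $\sigma_{j-1},\sigma_j$ has satisfaction probability at least $p$ and discounted value at least $\opt(p)-3\varepsilon H$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $D_{\sigma_j}+f_jB_{\sigma_j}\ge W_{f_j}-2\varepsilon H\ge f_jB-2\varepsilon H$.
Since $D_{\sigma_j}\le H$, we get $B_{\sigma_j}\to B$.
The $\sigma_j$ range over a finite set, so $B_{\sigma_j}=B$ for large $j$.

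Take the least $j$ with $B_{\sigma_j}\ge p$.
If $j=0$, the claim follows from $W_0\ge\opt(p)$.
Otherwise let $f=f_{j-1}$.
As $W_{f_j}\ge W_f$ and $f_j-f=\varepsilon H$, both $\sigma_{j-1}$ and $\sigma_j$ satisfy $D_\sigma+fB_\sigma\ge W_f-3\varepsilon H$.
So does the mixture of the two that has $B_\sigma=p$.
Now use $W_f\ge\opt(p)+fp$.
\end{proof}

The mixture is determined by the probabilities $B_{\sigma_j}$, which have to be estimated if the MDP is unknown.
By Example~\ref{ex:corridors}, the corollary fails for the two-copy translation even when they are known.

\section{Optimality of the Translation}

We now compare our construction with arbitrary finite-state reward schemes.

A \emph{probabilistic reward machine} (PRM) has finitely many states, an initial state, a stochastic matrix for each letter, and a real reward on each transition.
In its product with an MDP, it reads the label of the current state, and the agent observes both components.
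The agent maximises the expected total reward, which we assume to converge absolutely from every product state.
Discounting is covered, as it can be expressed with one extra state.

\begin{definition}[$\varepsilon$-Translation]
Let $\Rr$ be a deterministic $\omega$-RM, and fix $\lambda$, $f$ and $\varepsilon$.
On an MDP $\Mm$, a PRM
\begin{itemize}
\item \emph{preserves the value} if its optimal total reward is within $\varepsilon H$ of the value $W_f(q_0)$ of $\Mm\times\Rr$;
\item \emph{preserves the first move} if, for each initial action that is optimal for the PRM, committing to that action in the first step lowers $W_f(q_0)$ by at most $\varepsilon H$.
\end{itemize}
Fix either property.
A sequence of PRMs is an \emph{$\varepsilon$-translation} of $(\Rr,f)$ if, on every MDP, all but finitely many of its members have that property.
Its \emph{size} is the supremum of their numbers of states.
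\end{definition}

Sequences account for parameters, such as $\zeta$, that have to be tuned to the MDP.
If $\Rr$ has $n$ states, our construction is a PRM with $n(K+1)+1$ states.
With the $\varepsilon/2$-clock and $\zeta\to1$, it preserves the value by Theorem~\ref{thm:main}.
It also preserves the first move: apply~\eqref{eq:transfer} to an optimal action followed by an optimal positional strategy.
Since $\kappa(\varepsilon/2)\le4\kappa(\varepsilon)$ and $\kappa(\varepsilon)\ge\ln2$, its size is $O(n\kappa(\varepsilon))$.

For the converse, let $\Rr_n$ have the states $1,\dots,n$ and the letters $\mathtt{set}_i$ and $\mathtt{acc}_i$ for $1\le i\le n$, together with $\mathtt{pay}$ and $\mathtt{blank}$.
The letter $\mathtt{set}_i$ leads to state $i$, and all other letters leave the state unchanged.
Reading $\mathtt{pay}$ gives reward $1$, and all other rewards are $0$.
The accepting transitions are those that read $\mathtt{acc}_i$ in state $i$.

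\begin{theorem}[Lower Bound]\label{thm:lower}
There are absolute constants $c,\varepsilon_0>0$ such that, for all $n\ge1$, $\lambda\in[1/2,1)$, $f\ge H$ and $\varepsilon\in(0,\varepsilon_0]$, every $\varepsilon$-translation of $(\Rr_n,f)$ has size at least $c\,n\,\kappa(\varepsilon)$.
\end{theorem}

The proof shows that a translation has to keep time while it reads blanks, and that it needs separate states to do so for each state of $\Rr_n$.
We make no attempt to optimise the constants.

\subsection{Keeping Time with Few States}

\begin{lemma}\label{lem:time}
Let $P$ be a substochastic $K\times K$ matrix, and let $u,v$ be states.
\begin{enumerate}
\item For all $t\ge0$, we have $P^t(u,v)\le(t+1)^K\sum_{s<K}P^s(u,v)$.
\item For all $z\in(0,1)$ and $\tau\in\mathbb R$,
\[
\sum_{t\ge0}z^tP^t(u,v)\,|t-\tau|\ \ge\ \frac{\tau-K}{5\sqrt K}\sum_{t\ge0}z^tP^t(u,v).
\]
\end{enumerate}
\end{lemma}

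\begin{proof}
Given a path from $u$ to $v$, let $v_0=u$, and let $v_{k+1}$ be the state that follows the last visit to $v_k$, if there is one.
This yields a \emph{skeleton} $v_0,\dots,v_\ell=v$ of distinct states, so $\ell<K$.
The paths with this skeleton correspond bijectively to the choices, for each $k\le\ell$, of a possibly empty closed walk at $v_k$ that avoids $v_0,\dots,v_{k-1}$.

(1) For a fixed skeleton and total length $t$, there are at most $(t+1)^K$ ways to choose the lengths of the closed walks.
The closed walks of a given length at a given state have total probability at most $1$.
The skeletons themselves have total probability at most $\sum_{s<K}P^s(u,v)$.

(2) We may assume that $v$ is reachable from $u$.
Draw a path from $u$ to $v$ with probability proportional to the product of the entries of $zP$ along it.
Its length $S$ has finite mean, and we must show $\E|S-\tau|\ge(\tau-K)/(5\sqrt K)$.
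It suffices to do so conditionally on the skeleton.
Then $S=\ell+L_0+\dots+L_\ell$, where the lengths $L_k$ of the closed walks are independent.

A closed walk is a sequence of first returns, and the first returns have total weight at most $z<1$.
So each $L=L_k$ is a sum of a geometric number, possibly zero, of independent and identically distributed lengths.
When a partial sum first exceeds $x\ge0$, the remainder is an independent copy of $L$.
Hence $G(x)=\Pr(L>x)$ satisfies $G(2x)\ge G(x)^2$, as observed in~\cite{Bro90}.
For an independent copy $L'$ of $L$, it follows that
\[
\E|L-L'|=2\int_0^\infty\big(G(x)-G(x)^2\big)\,dx\ge2\int_0^\infty\big(G(x)-G(2x)\big)\,dx=\E L .
\]

Khintchine's inequality states that $\E|\sum_k\pm x_k|\ge(\frac13\sum_kx_k^2)^{1/2}$ for independent uniform signs.
The differences $L_k-L_k'$ are independent and symmetric, and there are at most $K$ of them.
With the Cauchy--Schwarz inequality we obtain
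\[
2\,\E|S-\tau|\ge\E\Big|\sum_k(L_k-L_k')\Big|
\ge\frac1{\sqrt{3K}}\sum_k\E|L_k-L_k'|
\ge\frac{\E S-K}{\sqrt{3K}} .
\]
Finally, $\E S\ge\tau-\E|S-\tau|$ and $2\sqrt{3K}+1\le5\sqrt K$.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\varepsilon\le\varepsilon_0=2^{-22}$, and consider an $\varepsilon$-translation of finite size $N$.
Set
\begin{gather*}
\eta=4\varepsilon,\qquad
J=\max\Big\{1,\ \frac18\ln\frac1{\eta^2H}\Big\},\qquad
t_0=\lceil JH\rceil,\qquad z=1-\frac1{t_0},\\
y_t=\lambda^{t+2},\qquad x_0=y_{t_0},\qquad I=[x_0/2,\ 3x_0/2].
\end{gather*}
As $H\ge2$, we have $1/4\le\lambda^H\le1/e$.
Moreover, $\sqrt\eta\le2^{-10}$ and $\sqrt\eta\le4^{-J}$; for $J>1$ the latter follows from $\eta\le e^{-4J}$.
Consequently,
\begin{equation}\label{eq:params}
H\le t_0\le2JH,\qquad \frac{4^{-J}}8\le x_0\le\frac12,\qquad
\eta\le\frac{x_0}{128},\qquad \eta J\le2^{-12}.
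\end{equation}
Choose $t_1\ge\max\{2t_0,N\}$ so large that
\begin{equation}\label{eq:tail}
\sum_{t>t_1}z^t(t+2t_0)\cdot3N(t+1)^N\le\eta .
\end{equation}

\medskip\noindent\textbf{Step 1: a finite family of tests.}
A \emph{lottery} is a distribution over absorbing states.
The lottery $\mathsf R$ picks a state labelled $\mathtt{pay}$, and $\mathsf O$ picks one labelled $\mathtt{blank}$.
For $x\in[0,1]$, the lottery $\mathsf G_j(x)$ picks a state labelled $\mathtt{acc}_j$ with probability $xH/f$, and otherwise behaves as $\mathsf O$.

The \emph{test} $(i,t,X)$ is an MDP that starts with a chain of $t+2$ states.
The first is labelled $\mathtt{set}_i$ and the others $\mathtt{blank}$.
The last has one action for each lottery in the menu $X$.
We use all $i\le n$, all $0\le t\le t_1$, and the menus
\[
\{\mathsf O\},\quad
\{\mathsf O\}\cup\{\mathsf G_j(1)\mid j\ne i\},\quad
\{\mathsf G_i(1)\},\quad
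\{\mathsf O,\mathsf G_i(1)\},\quad
\{\mathsf R,\mathsf G_i(x)\},
\]
where $x$ is an end point or the midpoint of one of the four intervals $[0,y_t]$, $[y_t,1]$, $[0,2x_0]$ and $I$.

In units of $H$, choosing $\mathsf R$ has weighted value $y_t$, choosing $\mathsf G_i(x)$ has weighted value $x$, and the other lotteries have weighted value $0$.
Let $\xi(i,t,X)\in[0,1]$ be the largest of these numbers over $X$.

Now consider a PRM.
Let $P$ be its matrix for $\mathtt{blank}$, and let the row vector $\mu_i$ be its distribution after reading $\mathtt{set}_i$.
Let $a_{\mathsf L}(u)$ be the expected future reward of choosing the lottery $\mathsf L$ when the PRM is in state $u$, minus that of choosing $\mathsf O$.
By linearity, $a_{\mathsf G_j(x)}=xb_j$ for some vector $b_j$.
The optimal total reward in a test is
\[
\Phi(i,t,X)=d_{i,t}+\mu_iP^t\max_{\mathsf L\in X}a_{\mathsf L},
\]
where $d_{i,t}$ does not depend on $X$.

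We claim that, for some PRM of the sequence, there are $\beta_i\in\mathbb R$ and $\gamma_i>0$ such that all tests satisfy
\begin{equation}\label{eq:calibrated}
\Big|\frac{\Phi(i,t,X)-\beta_i}{\gamma_i}-\xi(i,t,X)\Big|\le\eta .
\end{equation}
If values are preserved, this holds with $\beta_i=0$ and $\gamma_i=H$, because there are only finitely many tests.

If first moves are preserved, modify each test by giving its initial state two actions.
The first continues along the chain with probability $1/2$ and plays $\mathsf G_i(1/2)$ otherwise.
The second plays $\mathsf G_i(\xi/2+1/4\pm2\varepsilon)$, where we form one MDP for each sign.
The weighted values of the two actions differ by $2\varepsilon H$.
Some PRM of the sequence therefore strictly prefers the better action in each of these finitely many MDPs.
Its value for playing $\mathsf G_i(x)$ in the initial state has the form $\beta_i+\gamma_ix$.
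Its value for the first action is $\Phi/2+\beta_i/2+\gamma_i/4$.
The two strict preferences give
\[
\gamma_i(\xi-4\varepsilon)<\Phi-\beta_i<\gamma_i(\xi+4\varepsilon).
\]
Hence $\gamma_i>0$ and~\eqref{eq:calibrated} holds.

Fix a PRM that satisfies~\eqref{eq:calibrated}, and replace each $\mu_i$ by the nonnegative vector $\mu_i/\gamma_i$.

\medskip\noindent\textbf{Step 2: the machine keeps time.}
Fix $i$ and let $t\le t_1$.
Subtracting~\eqref{eq:calibrated} for the first two menus, and then for the next two, gives
\begin{equation}\label{eq:cross}
\mu_iP^t\max_{j\ne i}b_j^+\le2\eta
\qquad\text{and}\qquad
\mu_iP^tb_i^-\le2\eta ,
\end{equation}
where an empty maximum is $0$.

If $b_i(u)\ne0$, let $\theta_i(u)=a_{\mathsf R}(u)/b_i(u)$.
This is the point at which $x\mapsto\max\{a_{\mathsf R}(u),xb_i(u)\}$ changes slope.
For every $t\ge0$, let $\nu_t$ be the measure on $\mathbb R$ to which each $u$ with $b_i(u)>0$ contributes the mass $(\mu_iP^t)(u)\,b_i(u)$ at $\theta_i(u)$.

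For an interval $[x',x'']$, define the tent function $\Lambda(\theta)=\min\{\theta-x',x''-\theta\}^+$.
The \emph{second difference} of a function $\psi$ is $\psi(x')-2\psi(\frac{x'+x''}2)+\psi(x'')$.
For $\psi(x)=\max\{y_t,x\}$ it equals $\Lambda(y_t)$.
For $\psi(x)=\max\{a_{\mathsf R}(u),xb_i(u)\}$ it equals $|b_i(u)|\,\Lambda(\theta_i(u))$, or $0$ if $b_i(u)=0$.

Take second differences in~\eqref{eq:calibrated} for the menus $\{\mathsf R,\mathsf G_i(x)\}$, which incurs an error of at most $4\eta$.
The states with $b_i(u)<0$ contribute at most $\eta$, by~\eqref{eq:cross} and $\Lambda\le1/2$.
So for $t\le t_1$ and each of our four intervals,
\[
\Big|\int\Lambda\,d\nu_t-\Lambda(y_t)\Big|\le5\eta .
\]
This has three consequences.
\begin{itemize}
\item[(a)] The tents on $[0,y_t]$ and $[y_t,1]$ vanish at $y_t$. On $I$, their sum is at least $\min\{|\theta-y_t|,x_0/2\}$. Hence
$\int_I\min\{|\theta-y_t|,x_0/2\}\,d\nu_t\le10\eta$.
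\item[(b)] The tent on $[0,2x_0]$ is at most $x_0$ everywhere and at least $x_0/2$ on $I$. Hence $\nu_t(I)\le2+10\eta/x_0\le3$.
\item[(c)] If $t_0\le t\le t_0+H/4$, then $3x_0/4\le y_t\le x_0$. The tent on $I$ is then at least $x_0/4$ at $y_t$, and it is at most $x_0/2$ everywhere. Hence $\nu_t(I)\ge1/2-10\eta/x_0\ge1/4$.
\end{itemize}
For $t>t_1$, Lemma~\ref{lem:time}(1), together with (b) and~\eqref{eq:cross}, gives
\begin{equation}\label{eq:growth}
\nu_t(I)\le3N(t+1)^N
\qquad\text{and}\qquad
\mu_iP^t\max_{j\ne i}b_j^+\le3N(t+1)^N .
\end{equation}

For $\theta\in I$, define the time estimate $\tau(\theta)$ by $\lambda^{\tau(\theta)+2}=\theta$.
As $\ln(1/\lambda)\ge1/H$, it lies between $t_0-H\ln\frac32$ and $t_0+H\ln2$, and thus in $[t_0/2,2t_0]$.
For all $t$,
\[
|t-\tau(\theta)|\le(t+2t_0)\,\frac4{x_0}\,\min\{|\theta-y_t|,\ x_0/2\}.
\]
Indeed, if $|\theta-y_t|\ge x_0/4$, the right-hand side is at least $t+2t_0$.
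Otherwise $\theta$ and $y_t$ are both at least $x_0/4$, and $|t-\tau(\theta)|\le H|\ln(y_t/\theta)|\le4H|\theta-y_t|/x_0$.

We now sum over $t$ with the weights $z^t$.
Note that $\sum_tz^t=t_0$ and $\sum_tz^t(t+2t_0)\le3t_0^2$, and that $z^t\ge1/16$ for $t\le2t_0$.
The terms with $t>t_1$ are bounded by~\eqref{eq:tail} and~\eqref{eq:growth}.
From (a), (c) and~\eqref{eq:cross} respectively, and using~\eqref{eq:params}, we obtain
\begin{align}
\sum_{t\ge0}z^t\int_I|t-\tau(\theta)|\,d\nu_t
&\le\frac{120\,\eta t_0^2}{x_0}+\eta\le\frac{121\,\eta t_0^2}{x_0},\label{eq:E}\\
\sum_{t\ge0}z^t\nu_t(I)
&\ge\frac H4\cdot\frac1{16}\cdot\frac14=\frac H{256},\label{eq:Z}\\
\sum_{t\ge0}z^t\mu_iP^t\max_{j\ne i}b_j^+
&\le2\eta t_0+\eta\le\frac H{512}.\label{eq:X}
\end{align}

\medskip\noindent\textbf{Step 3: different indices use different states.}
Let $h_j=\sum_{s\ge0}z^sP^sb_j^+$.
Partition the states of the PRM into $U_1,\dots,U_n$ by assigning each $u$ to an index $j$ that maximises $h_j(u)$.
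This partition does not depend on $i$.

Give a path $u_0,\dots,u_t$ the weight
\[
z^t\,\mu_i(u_0)\,P(u_0,u_1)\cdots P(u_{t-1},u_t)\,b_i^+(u_t).
\]
Split each path that is not contained in $U_i$ at its first state $u\notin U_i$.
The continuations from $u$ have total weight
\[
h_i(u)\le\max_{j\ne i}h_j(u)\le\sum_{s\ge0}z^s\Big(P^s\max_{j\ne i}b_j^+\Big)(u).
\]
Summing over the initial segments, we see that these paths weigh at most the left-hand side of~\eqref{eq:X}.
Now consider the paths that stay in $U_i$ and end in a state $v$ with $b_i(v)>0$ and $\theta_i(v)\in I$.
By~\eqref{eq:Z} and~\eqref{eq:X}, their total weight is at least $H/512$.
In particular, $K_i=|U_i|\ge1$.

\medskip\noindent\textbf{Step 4: counting.}
Suppose that $K_i\le t_0/4$, so that $\tau(\theta)-K_i\ge t_0/4$ on $I$.
Apply Lemma~\ref{lem:time}(2) to the restriction of $P$ to $U_i$, for every $u\in U_i$ and every end state $v$ as above, with $\tau=\tau(\theta_i(v))$.
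Multiply by $\mu_i(u)b_i(v)$ and add up.
Restricting $P$ only removes nonnegative terms from the left-hand side of~\eqref{eq:E}, so
\[
\frac{121\,\eta t_0^2}{x_0}\ge\frac{t_0}{20\sqrt{K_i}}\cdot\frac H{512}.
\]
By~\eqref{eq:params}, this gives $\sqrt{K_i}\ge2^{-25}\,4^{-J}/(J\eta)$.
Whether or not $K_i\le t_0/4$, we therefore have
\[
K_i\ge\min\Big\{\frac{JH}4,\ \frac{2^{-50}\,16^{-J}}{J^2\eta^2}\Big\}.
\]
If $J=1$, then $\kappa(\eta)\le\min\{9H,\eta^{-2}\}$.
If $J>1$, then $\eta^{-2}=He^{8J}$, so $\kappa(\eta)\le9JH$ and $16^{-J}/(J^2\eta^2)\ge He^{5J}/J^2\ge JH$.
In both cases, $K_i\ge2^{-54}\kappa(\eta)$.

By concavity of the logarithm, $\kappa(\eta)\ge\kappa(\varepsilon)/16$.
Summing over $i$ yields $N\ge2^{-58}\,n\,\kappa(\varepsilon)$.
\end{proof}

\section{Conclusion}

Two copies of the state space suffice when the B\"uchi objective outweighs every gain in reward.
For a weight that is fixed before the environment is known, the worst-case number of copies is $\Theta\big(H\ln(1+1/(\varepsilon^2H))\big)$.
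This is of order $1/\varepsilon^2$ for long horizons, and it approaches the order $H\ln(1/\varepsilon)$ of a step counter at high accuracy.
A single model-free construction attains the bound and covers the whole trade-off between reward and satisfaction probability.

The lower bound concerns machines that read labels and offer the agent no additional choices.
We leave open whether access to the states of the MDP, or added nondeterminism, permits smaller translations.

\begin{thebibliography}{99}

\bibitem{AS87}
D.~Aldous and L.~Shepp.
The least variable phase type distribution is Erlang.
\emph{Stochastic Models} 3(3), 1987.

\bibitem{BK08}
C.~Baier and J.-P.~Katoen.
\emph{Principles of Model Checking}. MIT Press, 2008.

\bibitem{Bro90}
M.~Brown.
Error bounds for exponential approximations of geometric convolutions.
\emph{Annals of Probability} 18(3), 1990.

\bibitem{Car98}
P.~Carr.
Randomization and the American put.
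\emph{Review of Financial Studies} 11(3), 1998.

\bibitem{CFW13}
K.~Chatterjee, V.~Forejt, and D.~Wojtczak.
Multi-objective discounted reward verification in graphs and MDPs.
In \emph{LPAR}, 2013.

\bibitem{FS94}
E.~A.~Feinberg and A.~Shwartz.
Markov decision models with weighted discounted criteria.
\emph{Mathematics of Operations Research} 19(1), 1994.

\bibitem{HPS19}
E.~M.~Hahn, M.~Perez, S.~Schewe, F.~Somenzi, A.~Trivedi, and D.~Wojtczak.
Omega-regular objectives in model-free reinforcement learning.
In \emph{TACAS}, 2019. arXiv:1810.00950.

\bibitem{HPS23}
E.~M.~Hahn, M.~Perez, S.~Schewe, F.~Somenzi, A.~Trivedi, and D.~Wojtczak.
Omega-regular reward machines.
arXiv:2308.07469, 2023.

\bibitem{HPS24}
E.~M.~Hahn, M.~Perez, S.~Schewe, F.~Somenzi, A.~Trivedi, and D.~Wojtczak.
Omega-regular decision processes.
In \emph{AAAI}, 2024. arXiv:2312.08602.

\bibitem{KFS92}
D.~Krass, J.~A.~Filar, and S.~S.~Sinha.
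A weighted Markov decision process.
\emph{Operations Research} 40(6), 1992.

\bibitem{Law80}
G.~F.~Lawler.
A self-avoiding random walk.
\emph{Duke Mathematical Journal} 47(3), 1980.

\bibitem{LWWRO24}
X.-B.~Le, D.~Wagner, L.~Witzman, A.~Rabinovich, and L.~Ong.
Reinforcement learning with LTL and $\omega$-regular objectives via optimality-preserving translation to average rewards.
In \emph{NeurIPS}, 2024. arXiv:2410.12175.

\bibitem{OMBBV26}
B.~Olamaei, F.~Meier, C.~Budroni, P.~Bakhshinezhad, and G.~Vitagliano.
Least variable quantum counting processes.
arXiv:2608.26240, 2026.

\bibitem{Pit23}
S.~Pitis.
Consistent aggregation of objectives with diverse time preferences requires non-Markovian rewards.
In \emph{NeurIPS}, 2023. arXiv:2310.00435.

\bibitem{Put94}
M.~L.~Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem{VLCY22}
C.~Voloshin, H.~M.~Le, S.~Chaudhuri, and Y.~Yue.
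Policy optimization with linear temporal logic constraints.
In \emph{NeurIPS}, 2022. arXiv:2206.09546.

\bibitem{WWO25}
D.~Wagner, L.~Witzman, and L.~Ong.
Near-optimal reinforcement learning for constrained recurrence objectives.
arXiv:2511.19849.

\bibitem{WD92}
C.~J.~C.~H.~Watkins and P.~Dayan.
Q-learning.
\emph{Machine Learning} 8, 1992.

\bibitem{WSPSR22}
M.~P.~Woods, R.~Silva, G.~P\"utz, S.~Stupar, and R.~Renner.
Quantum clocks are more precise than classical ones.
arXiv:1806.00491.

\end{thebibliography}

\end{document}
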